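\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\Res}{Res}

\title{Optical MIMO Communication With Unequal Powers And Mode-Dependent Loss: The Joint Moment Generating Function Of The Channel Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple input multiple output (MIMO) transmission allows one optical fiber to carry many data streams. When $m$ streams are decoded in a fixed order, the mutual information (MI) splits into $m$ random rates, which are in general dependent. Laha and Kumar found the moment generating function (MGF) of their sum for the lossless Jacobi channel with unequal powers. We obtain the joint MGF of all $m$ rates, for arbitrary powers and for every channel whose Gram matrix is unitarily invariant and has finite moments. For one fully mixing fiber span, with or without mode-dependent loss (MDL), the result is a single determinant. For any number of such spans, with arbitrary MDL in each and noise added at the receiver, it is an $m$-dimensional average of a determinant over a law with an explicit Mellin transform. The derivation rests on a unitary group integral which contains both the Gross--Richards and the Gelfand--Naimark formulas. For one span we also express the outage probability of the total MI as a finite sum of elementary functions, and we prove that the law of the MI is log-concave if the fiber is lossless or the powers are equal.
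\end{abstract}

\section{Introduction}\label{sec1}

Space division multiplexing raises the throughput of an optical fiber by using several modes or cores at once~\cite{RFN}. These channels mix during propagation, and the receiver has to separate them by multiple-input multiple-output (MIMO) processing~\cite{WF}. The streams need not have the same power, and they need not belong to the same user. A standard receiver decodes them successively, applying a minimum mean square error (MMSE) filter and subtracting each stream once it is decoded~\cite{VG}. Every stream then has its own achievable rate, and these rates add up to the mutual information (MI). Whether all the streams can be decoded, and how much one user can send in the presence of another, depend on their joint distribution.

Random matrix theory has been used to study MIMO channels since the work of Telatar~\cite{Tel}. For wireless Rayleigh channels, Simon {\it et al.} obtained the moment generating function (MGF) of the total MI with correlations at both ends~\cite{SMM}. Chiani {\it et al.} found the mean MI with interferers of arbitrary powers~\cite{CWS}, and Pivaro {\it et al.} studied its distribution for two users through a quotient of Wishart matrices~\cite{PKF}. For successive decoding, the distributions of individual layers have been treated in~\cite{BK}, and the joint law of ordered zero-forcing gains in~\cite{OT}. A lossless fiber with strong mixing is described instead by a block of a Haar unitary matrix, which is the Jacobi channel~\cite{DFS}. Real links also have mode-dependent loss (MDL), which Ho and Kahn model by alternating random unitary matrices with diagonal loss matrices~\cite{HK}. Its effect on fiber performance remains under study~\cite{Las}.

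For the Jacobi channel with equal powers, Dar {\it et al.} calculated the ergodic capacity~\cite{DFS}, and Karadimitrakis {\it et al.} derived a closed form for the outage probability~\cite{KMV}. Nafkha and Demni obtained the mean MMSE sum rate~\cite{ND}, and Zhang {\it et al.} analyzed finite blocklengths~\cite{ZXSD}. The work closest to ours is that of Laha and Kumar~\cite{LK}. They allowed unequal powers, derived a determinant for the MGF of the total MI from the group integral of Gross and Richards~\cite{GR}, and inverted it numerically. We extend their theorem in two directions at once. The MGF of the sum is replaced by the joint MGF of all the rates, and the Jacobi channel is replaced by any channel whose Gram matrix is unitarily invariant and has finite moments. The Gross--Richards integral does not suffice for this purpose, since it has unequal powers but only one exponent. The Gelfand--Naimark integral~\cite{GN} has unequal exponents but corresponds to equal powers. We evaluate the integral in which both are arbitrary. To our knowledge, this integral and the resulting joint MGF are new.

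The paper is organized as follows. Section~\ref{sec2} derives the main result, Eq.~\eqref{main}, and applies it to a lossless span, a span with MDL, and a link of many spans. Section~\ref{sec3} gives the probability density function (PDF), cumulative distribution function (CDF) and survival function (SF) of the total MI for one span. Section~\ref{sec4} discusses interference, moments and power allocation, and Section~\ref{sec5} concludes. An auxiliary identity is proved in the Appendix.

\section{Calculation of Joint MGF}\label{sec2}

We consider the channel
\begin{equation}
\mathbf{y}=\bH\mathbf{x}+\mathbf{z},
\end{equation}
where the $n\times m$ matrix $\bH$ is known to the receiver and $\mathbf z$ is standard complex Gaussian noise. The input $\mathbf x$ is circular Gaussian with covariance $\bQ$. Put $\bW=\bH^\dag\bH$. We call the channel \emph{isotropic} if $\bV^\dag\bW\bV$ has the same law as $\bW$ for every fixed unitary $\bV$, and all moments of $\mathrm{tr}\,\bW$ are finite. For such a channel we may take the streams along the eigenvectors of $\bQ$, so that $\bQ=\diag(q_1,\dots,q_m)$ with $q_k\ge0$.

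Let $\bQ_k$ and $\bW_k$ be the leading $k\times k$ blocks, and define
\begin{equation}
I_k=\ln\det(\one_k+\bQ_k\bW_k),\qquad R_k=I_k-I_{k-1},\qquad I_0=0.
\end{equation}
Thus $R_k$ is the rate of stream $k$ when streams $k+1,\dots,m$ have been removed and streams $1,\dots,k-1$ act as noise. The total MI is $I=R_1+\dots+R_m$. Our object is
\begin{equation}
M(\bs)=\E\exp\Big(\sum_{k=1}^m s_kR_k\Big),\qquad \bs\in\mathbb C^m.
\end{equation}
It is an entire function, since $0\le R_k\le m\ln(1+\mathrm{tr}\,\bQ\ \mathrm{tr}\,\bW)$. The MGF of~\cite{LK} is the case $s_1=\dots=s_m=\imath\kappa$ for the Jacobi channel.

We write $\Delta_m(\{\lambda\})=\prod_{j<k}(\lambda_k-\lambda_j)$ and $G_m=\prod_{j=0}^{m-1}j!$. With $\alpha_k=s_k+m-k$, introduce the operators
\begin{equation}\label{Tk}
(T_kf)(\lambda)=(1+q_k\lambda)^{\alpha_k}\int_0^\lambda(1+q_kt)^{-\alpha_k-1}f(t)\,dt
\end{equation}
and the functions
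\begin{equation}\label{psi}
\psi_1(\lambda)=(1+q_1\lambda)^{\alpha_1},\qquad
\psi_k=T_1\cdots T_{k-1}\big[(1+q_k\lambda)^{\alpha_k}\big],\quad k=2,\dots,m.
\end{equation}
These are smooth on $[0,\infty)$ and entire in $\bs$. From Eq.~\eqref{Tk} and the relation $(1+q_k\lambda)(T_kf)'=\alpha_kq_kT_kf+f$, they and their derivatives grow at most polynomially in $\lambda$, locally uniformly in $\bs$. Moreover,
\begin{equation}\label{origin}
\psi_k(\lambda)=\frac{\lambda^{k-1}}{(k-1)!}+O(\lambda^k),\qquad \lambda\to0.
\end{equation}

We first fix the spectrum. Let $\bW=\bU^\dag\mathbf\Lambda\bU$, where $\bU$ is Haar distributed and $\mathbf\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ with $0\le\lambda_1<\dots<\lambda_m$. We need the following classical fact~\cite{Bar}. If an $m\times m$ Hermitian matrix has fixed eigenvalues $\nu_1<\dots<\nu_m$ and Haar eigenvectors, then the ordered eigenvalues of a principal block of size $m-1$ have the density
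\begin{equation}\label{corner}
(m-1)!\,\frac{\Delta_{m-1}(\{\mu\})}{\Delta_m(\{\nu\})},\qquad \nu_j<\mu_j<\nu_{j+1}.
\end{equation}

We shall eliminate one stream at a time by taking a Schur complement. Neretin used successive Schur complements to evaluate Hua-type integrals~\cite{Ner}, and related interlacing chains are known for Wishart matrices~\cite{DW}. The point here is that the parameter $q_k$ may change at every step without destroying the unitary invariance of what remains. Write
\begin{equation}
\bW=\begin{bmatrix}w&\mathbf v^\dag\\ \mathbf v&\mathbf Z\end{bmatrix},\qquad
\bW'=\mathbf Z-\frac{q_1\mathbf v\mathbf v^\dag}{1+q_1w},\qquad
\bQ'=\diag(q_2,\dots,q_m).
\end{equation}
The Schur complement of the first entry of $\one_m+\bQ\bW$ is $\one_{m-1}+\bQ'\bW'$. Hence $R_2,\dots,R_m$ are the rates of the pair $(\bW',\bQ')$. Similarly, the Schur complement of the first entry of $\one_m+q_1\bW$ is $\one_{m-1}+q_1\bW'$. If $\xi_1\le\dots\le\xi_{m-1}$ are the eigenvalues of $\bW'$, it follows that
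\begin{equation}\label{R1}
e^{R_1}=1+q_1w=\frac{\prod_{j=1}^m(1+q_1\lambda_j)}{\prod_{j=1}^{m-1}(1+q_1\xi_j)}.
\end{equation}

The inverse of a Schur complement is the corresponding block of the inverse. With $\phi(x)=x/(1+q_1x)$, this shows that $\phi(\bW')$ is the lower right block of $\phi(\bW)$; for $q_1=0$ the statement is immediate. In particular, the law of $\bW'$ is unitarily invariant, so that its eigenvectors may be taken to be Haar distributed given $\{\xi\}$. We apply Eq.~\eqref{corner} to $\phi(\bW)$ and use
\[
\phi(x)-\phi(y)=\frac{x-y}{(1+q_1x)(1+q_1y)},\qquad \phi'(x)=\frac1{(1+q_1x)^2}.
\]
The density of $\{\xi\}$ is then
\begin{equation}\label{kernel}
(m-1)!\,\frac{\Delta_{m-1}(\{\xi\})}{\Delta_m(\{\lambda\})}\,
\frac{\prod_{j=1}^m(1+q_1\lambda_j)^{m-1}}{\prod_{j=1}^{m-1}(1+q_1\xi_j)^{m}},
\qquad \lambda_j<\xi_j<\lambda_{j+1}.
\end{equation}

These observations lead to the group integral
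\begin{equation}\label{group}
\int d\bU\,\exp\Big(\sum_{k=1}^ms_kR_k\Big)
=G_m\,\frac{\det[\psi_k(\lambda_j)]_{j,k=1}^m}{\Delta_m(\{\lambda\})},
\end{equation}
valid for all $q_k\ge0$, all $\bs\in\mathbb C^m$ and distinct $\lambda_j\ge0$. We prove it by induction on $m$. For $m=1$ both sides equal $(1+q_1\lambda_1)^{s_1}$. Removing the first stream lowers both $m$ and the index $k$ by one, so the exponents $\alpha_2,\dots,\alpha_m$ are unchanged. The functions belonging to $(\bW',\bQ')$ are therefore $\chi_k=T_2\cdots T_{k-1}[(1+q_k\lambda)^{\alpha_k}]$, $k=2,\dots,m$, and $\psi_k=T_1\chi_k$. By Eqs.~\eqref{R1} and~\eqref{kernel} and the induction hypothesis, the left side of Eq.~\eqref{group} equals
\begin{equation}
\frac{G_m\prod_{j=1}^m(1+q_1\lambda_j)^{\alpha_1}}{\Delta_m(\{\lambda\})}
\int d\{\xi\}\,\det\big[(1+q_1\xi_j)^{-\alpha_1-1}\chi_{k+1}(\xi_j)\big]_{j,k=1}^{m-1}.
\end{equation}
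Each $\xi_j$ runs over its own interval $(\lambda_j,\lambda_{j+1})$, so the integration can be done row by row. With $u_k=\psi_k/\psi_1$, the integral becomes
\[
\det[u_{k+1}(\lambda_{j+1})-u_{k+1}(\lambda_j)]_{j,k=1}^{m-1}=\det[u_k(\lambda_j)]_{j,k=1}^m,
\]
where we have used $u_1=1$. Multiplying row $j$ by $\psi_1(\lambda_j)$ gives Eq.~\eqref{group}.

It remains to average over the spectrum. For a link of several spans the eigenvalue density is difficult to handle, so we pass to the zero-forcing gains
\begin{equation}\label{dj}
d_j=\min\{\mathbf v^\dag\bW\mathbf v:\ v_j=1,\ v_{j+1}=\dots=v_m=0\}.
\end{equation}
Thus $d_j$ is the squared distance of the $j$th column of $\bH$ from the span of the preceding columns. We have $0\le d_j\le\|\bW\|$, and $d_j=\det\bW_j/\det\bW_{j-1}$ if $\bW$ is invertible. Choose integers $0\le r_j\le m-j$ and put
\begin{equation}\label{Aj}
(A_jf)(x)=\sum_{r=0}^{r_j}\frac{(-x)^r}{r!}f^{(j-1+r)}(x).
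\end{equation}
For distinct positive $\lambda_j$ and functions $f_k\in C^{m-1}[0,\infty)$, the Appendix shows that
\begin{equation}\label{wronsk}
G_m\,\frac{\det[f_k(\lambda_j)]_{j,k=1}^m}{\Delta_m(\{\lambda\})}
=\int d\bU\,\det\big[(A_jf_k)(d_{m+1-j})\big]_{j,k=1}^m .
\end{equation}
This identity is a dual form of the multiplicative derivative principle of Kieburg and Zhang~\cite{KZ}.

We take $f_k=\psi_k$ and equate the left side of Eq.~\eqref{group} with the right side of Eq.~\eqref{wronsk}. Both integrands are bounded on bounded sets of spectra and are continuous for positive definite $\bW$. The equality therefore extends to repeated positive eigenvalues. It also extends to zero eigenvalues, because Eq.~\eqref{dj} shows that $d_j(\bW+\epsilon\one_m)$ decreases to $d_j(\bW)$ as $\epsilon\downarrow0$. Finally, the polynomial growth of the $\psi_k$ and their derivatives allows us to average over the spectrum. Choosing $r_j=0$, we arrive at our main result.

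\medskip
\noindent\emph{For every isotropic channel, all powers $q_1,\dots,q_m\ge0$ and all $\bs\in\mathbb C^m$,}
\begin{equation}\label{main}
\boxed{\;M(\bs)=\E\,\det\big[\psi_k^{(j-1)}(d_{m+1-j})\big]_{j,k=1}^m\;}
\end{equation}
\emph{with $\psi_k$ given by Eq.~\eqref{psi}. The same holds with $A_j\psi_k$ in place of $\psi_k^{(j-1)}$. If the gains $d_j$ are independent, then $M(\bs)=\det[\E\,\psi_k^{(j-1)}(d_{m+1-j})]_{j,k=1}^m$.}
\medskip

The last assertion holds because each row involves only one gain. The powers and exponents enter Eq.~\eqref{main} only through the $\psi_k$, and the fiber enters only through the $d_j$. No limit is required when powers coincide or vanish, and the formula is the same for $m\le n$ and $m>n$.

For the total MI we set $s_1=\dots=s_m=s$ and write $M_I(s)=\E e^{sI}$. Suppose that the $q_k$ are distinct and that $\alpha_1,\dots,\alpha_{m-1}\neq0$. Direct integration gives
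\[
T_k\big[(1+q\lambda)^{\alpha_k-1}\big]=\frac{(1+q\lambda)^{\alpha_k}-(1+q_k\lambda)^{\alpha_k}}{\alpha_k(q-q_k)}.
\]
Since now $\alpha_{k+1}=\alpha_k-1$, iteration yields
\begin{equation}\label{divdiff}
\psi_k(\lambda)=\frac{[q_1,\dots,q_k]\,(1+q\lambda)^{s+m-1}}{\alpha_1\cdots\alpha_{k-1}},
\end{equation}
where the bracket denotes the divided difference in $q$. After column operations, Eq.~\eqref{group} becomes the Gross--Richards integral used in~\cite{LK},
\begin{equation}\label{GR}
\int d\bU\,e^{sI}=\frac{G_m}{\prod_{k=1}^{m-1}(s+k)^k}\,
\frac{\det[(1+q_k\lambda_j)^{s+m-1}]_{j,k=1}^m}{\Delta_m(\{q\})\Delta_m(\{\lambda\})}.
\end{equation}
In Eq.~\eqref{main}, the factors $\alpha_i$ cancel against those produced by differentiation. By continuity in $s$, every isotropic channel with distinct powers thus satisfies
\begin{equation}\label{total}
M_I(s)=\frac{1}{\Delta_m(\{q\})}\,\E\det\big[q_k^{\,j-1}(1+q_kd_{m+1-j})^{s+m-j}\big]_{j,k=1}^m,\qquad s\in\mathbb C.
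\end{equation}
We next evaluate the joint MGF for three fiber models, each having $l$ channels in total.

\subsection{Case-I- One lossless span}\label{sec2.1}

Let $\bH$ be the upper left $n\times m$ block of an $l\times l$ Haar unitary matrix with columns $\mathbf u_1,\dots,\mathbf u_l$. We assume $m\le l$ and $n<l$, since for $n=l$ the rates are deterministic. Let $E_j$ be the space of vectors supported on the first $n$ coordinates and orthogonal to $\mathbf u_1,\dots,\mathbf u_{j-1}$. Then $d_j$ is the squared length of the projection of $\mathbf u_j$ on $E_j$. Given the preceding columns, $\mathbf u_j$ is a uniform unit vector in a space of dimension $l-j+1$ which contains $E_j$. By induction, $\dim E_j=\max(n-j+1,0)$ almost surely. Hence the $d_j$ are independent, with law $\mathrm{Beta}(n-j+1,l-n)$ for $j\le n$, and $d_j=0$ for $j>n$.

If $m>n$, the first $m-n$ rows in Eq.~\eqref{main} are evaluated at zero. By Eq.~\eqref{origin}, they consist of a unit lower triangular block followed by zeros. With $m_0=\max(m-n,0)$, we obtain
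\begin{equation}\label{jacobi}
M(\bs)=\det\left[\int_0^1\frac{x^{n-m+j-1}(1-x)^{l-n-1}}{B(n-m+j,\,l-n)}\,\psi_k^{(j-1)}(x)\,dx\right]_{j,k=m_0+1}^m,
\end{equation}
where $B$ is the Beta function. This determinant has size $\min(m,n)$. On the line $s_1=\dots=s_m=\imath\kappa$, it gives the MGF calculated in~\cite{LK}.

\subsection{Case-II- One span with MDL}\label{sec2.2}

Now let $n\le l$, and multiply the $j$th row of the Haar block by $\sqrt{b_j}$, where $b_1,\dots,b_n>0$ are arbitrary transmittances. We add $l-m$ streams of zero power, which changes none of the rates $R_1,\dots,R_m$. The enlarged Gram matrix has Haar eigenvectors and the fixed spectrum $0,\dots,0,b_1,\dots,b_n$. Let $\Psi_1,\dots,\Psi_l$ be the functions~\eqref{psi} with $m$ replaced by $l$, and with $q_k=s_k=0$ for $k>m$.

We use Eq.~\eqref{group} in dimension $l$ and let the first $l-n$ eigenvalues tend to zero. After division by their Vandermonde determinant, the corresponding rows become $\Psi_k^{(j-1)}(0)/(j-1)!$. By Eq.~\eqref{origin}, these contribute the factor $1/G_{l-n}$ and remove the first $l-n$ columns. For distinct $b_j$, this gives
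\begin{equation}\label{mdl}
M(\bs)=\frac{G_l}{G_{l-n}}\,
\frac{\det[\Psi_{l-n+k}(b_j)]_{j,k=1}^n}{\Delta_n(\{b\})\prod_{j=1}^nb_j^{\,l-n}}.
\end{equation}
Repeated transmittances are covered by continuity.

\subsection{Case-III- Many spans with MDL}\label{sec2.3}

Following~\cite{HK}, let $\bH$ consist of the first $m$ columns of
\begin{equation}\label{link}
\bB_K^{1/2}\bU_K\cdots\bB_1^{1/2}\bU_1 .
\end{equation}
Here the $\bU_i$ are independent $l\times l$ Haar unitary matrices, and the $\bB_i=\diag(b_{i,1},\dots,b_{i,l})$ are arbitrary fixed nonnegative matrices. Undetected outputs correspond to zeros in $\bB_K$. This channel is isotropic.

Its gains follow from the familiar triangularization of isotropic products~\cite{New,KK}. Starting with $\bV_0=\one_l$, factorize $\bB_i^{1/2}\bU_i\bV_{i-1}=\bV_i\bG_i$, with $\bV_i$ unitary and $\bG_i$ upper triangular. The matrix $\bU_i\bV_{i-1}$ is Haar distributed and independent of the preceding spans. The $\bG_i$ are therefore independent, and the product~\eqref{link} equals $\bV_K\bG_K\cdots\bG_1$. Almost surely, the nonzero diagonal entries of $\bG_i$ are exactly the first $\mathrm{rank}\,\bB_i$ ones. Consequently,
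\begin{equation}\label{prod}
d_j=\prod_{i=1}^K|(\bG_i)_{jj}|^2,
\end{equation}
where both sides vanish if $j$ exceeds the smallest of these ranks.

Each span is described by the Gelfand--Naimark formula~\cite{GN,KK}. For an $N\times N$ matrix with distinct positive eigenvalues $\lambda_j$ and Haar eigenvectors, and for distinct complex $h_k$, it reads
\begin{equation}\label{GN}
\int d\bU\,\prod_{j=1}^Nd_{N+1-j}^{\,h_j-j+1}
=G_N\,\frac{\det[\lambda_j^{h_k}]_{j,k=1}^N}{\Delta_N(\{\lambda\})\Delta_N(\{h\})}.
\end{equation}
Let $\mathrm{Re}\,z_j>0$ for $j\le m$, put $z_j=0$ for $j>m$, and set $h_k=z_{l+1-k}+k-1$. Equations~\eqref{prod} and~\eqref{GN} yield
\begin{equation}\label{mellin}
\E\prod_{j=1}^md_j^{\,z_j}
=\prod_{i=1}^K\frac{G_l\,\det[b_{i,j}^{\,h_k}]_{j,k=1}^l}{\Delta_l(\{b_i\})\Delta_l(\{h\})},
\end{equation}
with coinciding parameters and vanishing transmittances understood as limits. If some $\bB_i$ has rank less than $m$, we omit the identically vanishing gains by setting their exponents to zero. Thus Eq.~\eqref{main} expresses the joint MGF as an average over at most $m$ real variables whose joint Mellin transform is explicit, for any number of spans.

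\section{Calculations of PDF and CDF}\label{sec3}

In this section we consider the total MI for one span, as in Cases I and II. Both $\{q\}$ and $\{b\}$ are padded with zeros to length $l$. The MI is a real-analytic function on the connected group $U(l)$. It is therefore either constant, or it has a nonzero gradient almost everywhere and hence possesses a PDF.

\subsection{Exact Inversion}\label{sec3.1}

For equal powers without MDL, the MGF was inverted by residues in~\cite{KMV}. The same idea applies to Eq.~\eqref{GR} for arbitrary powers and transmittances, and it replaces the numerical inversion of~\cite{LK}.

Let $\epsilon_j$ be the number of $i<j$ with $b_i=b_j$, and let $\eta_k$ be the number of $i<k$ with $q_i=q_k$. Define polynomials $\pi_{j,k}(s)$ by
\begin{equation}
\partial_b^{\epsilon_j}\partial_q^{\eta_k}(1+qb)^{s+l-1}\Big|_{b=b_j,\,q=q_k}=\pi_{j,k}(s)\,(1+q_kb_j)^s .
\end{equation}
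The confluent limit of Eq.~\eqref{GR} in dimension $l$ shows that $M_I(s)\prod_{k=1}^{l-1}(s+k)^k$ is a multiple of $\det[\pi_{j,k}(s)(1+q_kb_j)^s]$, with a factor independent of $s$. The condition $M_I(0)=1$ fixes this factor and shows that $\det[\pi_{j,k}(0)]\ne0$. Expanding over the permutations $\tau$ of $1,\dots,l$, we find $M_I(s)=\sum_\tau\rho_\tau(s)e^{st_\tau}$, where
\begin{equation}
t_\tau=\sum_{j=1}^l\ln(1+q_{\tau(j)}b_j),\qquad
\rho_\tau(s)=\frac{\sgn(\tau)\prod_{j=1}^l\pi_{j,\tau(j)}(s)}{\det[\pi_{j,k}(0)]_{j,k=1}^l}\prod_{k=1}^{l-1}\Big(\frac k{s+k}\Big)^k .
\end{equation}

The SF $S(R)=\mathrm{Prob}(I>R)$ satisfies $\int_{-\infty}^\infty e^{sR}S(R)\,dR=M_I(s)/s$ for $\mathrm{Re}\,s>0$. Split each $\rho_\tau(s)/s$ into a polynomial and partial fractions $(s+k)^{-a}$, where $0\le k\le l-1$ and $a\ge1$. The term $e^{st}(s+k)^{-a}$ is the transform of the function which vanishes for $R\ge t$ and equals
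\[
\frac{(t-R)^{a-1}}{(a-1)!}e^{-k(t-R)}=\Res_{z=-k}\frac{e^{z(t-R)}}{(z+k)^a}
\]
for $R<t$. The polynomial parts have no residues, and they correspond to distributions supported at the finitely many points $t_\tau$. Uniqueness of the Fourier transform on the line $\mathrm{Re}\,s=1$ therefore gives
\begin{equation}\label{SF}
S(R)=\sum_{\tau:\,t_\tau>R}\ \sum_{k=0}^{l-1}\Res_{z=-k}\frac{\rho_\tau(z)}{z}\,e^{z(t_\tau-R)}
\end{equation}
for almost every $R$. Both sides are right-continuous, so \emph{Eq.~\eqref{SF} holds for every real $R$, for one span with arbitrary powers and arbitrary MDL.}

If $I$ is not constant, the outage probability is $P_{out}(R)=1-S(R)$. Away from the points $t_\tau$, the PDF is
\begin{equation}\label{PDF}
p(R)=\sum_{\tau:\,t_\tau>R}\ \sum_{k=1}^{l-1}\Res_{z=-k}\rho_\tau(z)\,e^{z(t_\tau-R)} .
\end{equation}
Between consecutive break points it has the form $\sum_{k=1}^{l-1}c_k(R)e^{kR}$, where $c_k$ is a polynomial of degree less than $k$. For a lossless span, every break point is a sum of some of the numbers $\ln(1+q_k)$.

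\subsection{Log-Concavity}\label{sec3.2}

The terms in Eq.~\eqref{PDF} have both signs, so the shape of the PDF is not evident from it. It can be determined by convexity, in the spirit of Okounkov's work on multiplicities~\cite{Oko}.

For a lossless span with $n<l$, the matrix $\one_n+\bH\bQ\bH^\dag$ is the leading $n\times n$ block of $\bU\diag(y_1,\dots,y_l)\bU^\dag$, where $y_k=1+q_k$. Suppose first that the $y_k$ are arbitrary distinct positive numbers. When Eq.~\eqref{corner} is iterated, the intermediate Vandermonde determinants cancel. The eigenvalues of the leading blocks of sizes $1,\dots,l-1$ are therefore jointly uniform, subject to interlacing. Let $x_{k,j}$ be the logarithm of the $j$th eigenvalue of the block of size $k$. Taking logarithms preserves the interlacing inequalities, so the $x_{k,j}$ range over a convex polytope. Their density on it is proportional to $\exp\sum_{k,j}x_{k,j}$ and is thus log-concave. The MI is the linear function
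\begin{equation}
I=\sum_{j=1}^nx_{n,j}.
\end{equation}

Linear images and weak limits of log-concave probability measures are log-concave, and such a measure on the line is either a point mass or has a log-concave density~\cite{Pre,Bor}. This settles distinct $y_k$, and a limit settles repeated ones. If instead $\bQ=q\one_m$ and the MDL is arbitrary, then $\one_m+q\bW$ is a leading block of $\bU^\dag\diag(1+qb_1,\dots,1+qb_l)\bU$, and the same argument applies.

Hence, \emph{for one span which is lossless or has equal powers, the MI is either constant or has a log-concave PDF.} In the second case the PDF is unimodal. If $\mu_1$ and $\sigma^2$ denote the mean and variance, the standard inequalities for log-concave laws on the line~\cite[Section 5]{LV} give
\begin{equation}
\frac1e\le P_{out}(\mu_1)\le1-\frac1e,\qquad P_{out}(\mu_1-t\sigma)\le e^{1-t}\quad(t>1).
\end{equation}
These bounds use the same two moments as the Gaussian and Weibull approximations of~\cite{LK}, and their constants do not depend on the dimensions or the powers.

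\section{Results and Discussion}\label{sec4}

We begin with two checks. For equal powers $q>0$ and distinct $\alpha_k$, we have
\[
T_k[(1+q\lambda)^\alpha]=\frac{(1+q\lambda)^\alpha-(1+q\lambda)^{\alpha_k}}{q(\alpha-\alpha_k)}.
\]
The $\psi_k$ are then divided differences in the exponent, and Eq.~\eqref{group} reduces to Eq.~\eqref{GN} for the matrix $\one_m+q\bW$. Together with Eq.~\eqref{GR}, this shows that both classical integrals are special cases. Next, for $(m,n,l)=(2,1,2)$ and $b_1=1$, Eq.~\eqref{mdl} reads
\[
M(s_1,s_2)=(1+q_1)^{s_1+1}\int_0^1(1+q_1t)^{-s_1-2}(1+q_2t)^{s_2}\,dt .
\]
Directly, $e^{R_1}=1+q_1w$ and $e^{R_2}=1+q_2t$, where $w$ is uniform on $[0,1]$ and $t=(1-w)/(1+q_1w)$. Changing variables from $w$ to $t$ gives the same expression.

We now consider interference. If streams $1,\dots,p$, with $1\le p<m$, belong to other users and are treated as noise, the MI of the remaining streams is $R_{p+1}+\dots+R_m=I_m-I_p$. The formula of~\cite{LK} describes $I_m$ and $I_p$ separately, which determines the mean of their difference but not its law. The MGF of the difference follows from Eq.~\eqref{main} on setting $s_k=0$ for $k\le p$ and $s_k=s$ for $k>p$.

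For distinct powers and $\mathrm{Re}\,s>-1$, the iterated integrals then reduce to single ones. Indeed, for $i\le p$,
\begin{equation}\label{block}
(T_i\cdots T_pf)(\lambda)=\frac1{\alpha_i\cdots\alpha_{p-1}}\int_0^\lambda[q_i,\dots,q_p]\Big\{\frac{(1+q\lambda)^{\alpha_i}}{(1+qt)^{\alpha_p+1}}\Big\}f(t)\,dt .
\end{equation}
For $i=p$ this is Eq.~\eqref{Tk}. The step from $i+1$ to $i$ uses
\[
(1+q_i\lambda)^{\alpha_i}\int_t^\lambda\frac{(1+qx)^{\alpha_i-1}}{(1+q_ix)^{\alpha_i+1}}\,dx
=\frac{(1+q\lambda)^{\alpha_i}-c\,(1+qt)^{\alpha_i}}{\alpha_i(q-q_i)},\qquad
c=\Big(\frac{1+q_i\lambda}{1+q_it}\Big)^{\alpha_i}.
\]
The numerator vanishes at $q=q_i$, so division by $q-q_i$ adds the node $q_i$ to the divided difference. After multiplication by $(1+qt)^{-\alpha_p-1}$, the term containing $c$ is a polynomial in $q$ of degree at most $p-i-1$, which $[q_i,\dots,q_p]$ annihilates. This proves Eq.~\eqref{block}. Treating the remaining streams as in Eq.~\eqref{divdiff}, we find that $\psi_1,\dots,\psi_p$ are polynomials, while each $\psi_k$ with $k>p$ is an explicit linear combination of
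\begin{equation}
(1+q_i\lambda)^{m-1}\int_0^\lambda\frac{(1+q_jt)^{s+m-p-1}}{(1+q_it)^{m-p+1}}\,dt,\qquad i\le p<j\le k .
\end{equation}

Moments are simpler than the full MGF, even when the gains are dependent. At $\bs=\mathbf0$, the operator $T_k$ maps polynomials of degree less than $m-k$ to polynomials of degree at most $m-k$. This is clear for $q_k=0$, and otherwise follows by expanding in powers of $1+q_kt$. Every $\psi_k$ is then a polynomial of degree less than $m$. If we choose $r_j=m-j$ in Eq.~\eqref{Aj}, Taylor's formula gives $(A_j\psi_k)(x)=\psi_k^{(j-1)}(0)$ at $\bs=\mathbf0$, for all $x$. Now differentiate the corresponding form of Eq.~\eqref{main} $\nu$ times at $\bs=\mathbf0$, as the growth bounds permit. In each resulting term at most $\nu$ rows are differentiated, and the other rows are not random. Therefore, \emph{for every isotropic channel, each joint moment of order $\nu$ of the rates is a sum of at most $m^\nu$ explicit averages, each involving at most $\nu$ gains.} For the link~\eqref{link}, all means and covariances thus require only one- and two-dimensional averages, whatever the values of $K$, $l$ and $m$.

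Finally, unequal powers can be strictly better than every on-off allocation. For Rayleigh channels, Telatar conjectured that outage is minimized by sharing the power equally among a subset of the inputs~\cite{Tel}. Dar {\it et al.} noted that the optimal allocation for the Jacobi channel is unknown~\cite{DFS}. Take a lossless span with $(m,n,l)=(3,2,3)$, total power $27$ and $R=\ln101$. The cofactor formula gives $e^I=\sum_kw_k\prod_{i\ne k}(1+q_i)$, where the $w_k$ are the squared moduli of the entries in the omitted row of $\bU$. Since $\mathrm{Prob}(w_k>x)=(1-x)^2$, we obtain Table~\ref{table1}. The Jacobi analogue of the conjecture is therefore false. The example has $l<m+n$ and does not bear on the Rayleigh case.

\begin{table}[h]
\caption{Exact outage probabilities for $(m,n,l)=(3,2,3)$, total power $27$ and $R=\ln101$.}\label{table1}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
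$(q_1,q_2,q_3)$ & $e^I$ & $P_{out}(R)$\\ \hline\hline
$(27,0,0)$ & $28-27w_1$ & $1$\\ \hline
$(13.5,13.5,0)$ & $14.5+195.75\,w_3$ & $1-(437/783)^2\approx0.689$\\ \hline
$(9,9,9)$ & $100$ & $1$\\ \hline
$(11,8,8)$ & $108-27w_1$ & $(20/27)^2\approx0.549$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec5}

We have derived the joint MGF of the successive decoding rates for arbitrary powers and every isotropic channel. It contains the result of Laha and Kumar as the case of equal exponents and one lossless span. It also covers interfering users and links of many spans with MDL, provided that the noise is added at the receiver. For one span, we have expressed the distribution of the total MI in elementary functions, and shown it to be log-concave when the fiber is lossless or the powers are equal. Two questions are left open. We have not proved log-concavity when unequal powers and MDL occur together. For several spans with general MDL, our formula is an average of a determinant, and we do not know whether it can be reduced to a single one.

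\section*{Appendix: Proof of Equation~\eqref{wronsk}}

Both sides are multilinear and alternating in $f_1,\dots,f_m$. They are also continuous in the norm of $C^{m-1}[0,\lambda_m]$, because all the gains lie in this interval. Polynomials are dense in that space, so it suffices to take $f_k(x)=x^{h_k}$ with distinct nonnegative integers $h_k$. From Eq.~\eqref{Aj},
\[
A_jx^h=P_j(h)\,x^{h-j+1},\qquad
P_j(h)=\sum_{r=0}^{r_j}\frac{(-1)^r}{r!}\prod_{i=0}^{j+r-2}(h-i).
\]
Each $P_j$ has degree less than $m$, so $\det[P_j(h_k)]$ is a constant multiple of $\Delta_m(\{h\})$. Moreover, $P_j$ vanishes at $0,\dots,j-2$, and $P_j(j-1)=(j-1)!$. At $h_k=k-1$ the matrix is therefore triangular, with determinant $G_m=\Delta_m(\{0,\dots,m-1\})$. The constant is thus equal to one.

Expanding the determinant on the right side of Eq.~\eqref{wronsk} gives
\[
\sum_\tau\sgn(\tau)\prod_{j=1}^mP_j(h_{\tau(j)})\int d\bU\,\prod_{j=1}^md_{m+1-j}^{\,h_{\tau(j)}-j+1}.
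\]
By Eq.~\eqref{GN}, the integral does not depend on $\tau$. The sum therefore equals
\[
\det[P_j(h_k)]\;\frac{G_m\det[\lambda_j^{h_k}]}{\Delta_m(\{\lambda\})\Delta_m(\{h\})}
=G_m\,\frac{\det[\lambda_j^{h_k}]}{\Delta_m(\{\lambda\})},
\]
which is the left side of Eq.~\eqref{wronsk}.

\end{document}
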